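# A slow-to-start traffic model with spontaneous stops: a universal law for the speed near saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cars move on the line at speed 0 or 1 without overtaking. A stopped car restarts a random delay after the road ahead has cleared, and a moving car stops spontaneously at rate $\nu$. The delays have mean 1, variance $\sigma^2$, and any continuous law whose residual lifetimes have uniformly exponential tails. Initially the cars are at rest at the points of a Poisson process of density $\lambda$. Let $\Delta>0$ solve $\lambda(1+\Delta)=1+\sigma^3\nu/\Delta^2$. We prove that almost surely every limit point $v$ of the average speed of a car satisfies $1/(\lambda v)=1+\Delta+o(\Delta)$ as $\Delta\to0$, uniformly in $\lambda$ and $\nu$. To leading order, rare stops therefore reduce the flux by $\sqrt{\sigma^3\nu/(\lambda-1)}$ if $\lambda>1$ and by $\sigma\nu^{1/3}$ if $\lambda=1$. We also show that the rescaled outflow of an infinite jam converges, in finite dimensional distributions, to a limit that does not depend on the delay law. Its marginals interpolate between the Gaussian and Tracy–Widom laws. The proofs relate each spontaneous jam to a busy cycle of a critical $GI/GI/1$ queue.

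## 1. Introduction

Traffic jams often have no visible cause. In the automaton of Nagel and Schreckenberg [12] they are started by random braking. A slow-to-start rule makes them long lived; see Barlovic *et al* [1] and Gray and Griffeath [9]. Nagel and Paczuski [11] found, by simulation and random walk arguments, that the outflow of a large jam is critical: braking one car in it produces jams of all sizes. If cars brake at a small rate $\nu$, these jams compete, and a dimensional estimate in [11] puts the cutoff of their lifetimes at $\nu^{-2/3}$. The flux in such models is usually studied by simulation or mean field theory; see Dai, Schadschneider and Schreckenberg [5] for recent work.

Castellares Cáceres, Ferrari and Pechersky [4] introduced a continuous slow-to-start model with exponential delays and no random braking. Using an $M/M/1$ queue, they proved that all jams dissolve when the density $\lambda$ is below 1. Ferrari and Rolla [8] showed that the speed is $v=\min\{1,1/\lambda\}$ and described the jams for $\lambda\ge1$ by coalescing Brownian motions. Thus the flux $\lambda v$ saturates at 1. Adding spontaneous stops was proposed at the end of [4].

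We study the model with spontaneous stops, for any continuous delay law that satisfies the tail condition (2) below. We prove that near saturation the speed obeys, to leading order,
$$\Big(\frac1{\lambda v}-1\Big)^2\Big(\frac1v-1\Big)=\sigma^3\nu .$$
This holds on the infinite road, with time sent to infinity first. Only the variance $\sigma^2$ of the delay enters. We also obtain a universal scaling limit for the outflow of an infinite jam. At $\lambda=1$ the relevant time scale is $\nu^{-2/3}$, as estimated in [11].

The closest earlier results concern solvable models. For exponential delays, subtracting the travel time turns our model into the continuous space TASEP of Knizel, Petrov and Saenz [10], who found the limit shape and Tracy–Widom fluctuations of its outflow. Derbyshev and Povolotsky [6] studied a related crossover in a generalized TASEP. The one-point law of our limit was discovered by Vető [15] in a first passage model of Barraquand and Corwin [2], and we use his theorem. These works rest on memoryless waiting times. For other delay laws we know no exact formula and no explicit invariant measure. The dynamics is not monotone either, since a car that reaches a jam later may leave it earlier.

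The main tool is again a queue. A typical spontaneous jam is one busy cycle of a $GI/GI/1$ queue whose interarrival and service times have the same law. Its net effect on the traffic is measured by the idle period, whose mean is exactly $\sigma$. This gives an approximate Itô formula, to which we apply a determinant of the kind found by Schütz [13] and Warren [16]. The view of jams as ordered random walks comes from [8].

Section 2 states the results. In Section 3 we construct the profile of jams and prove two rough bounds. In Section 4 we study busy cycles and derive the Itô formula. In Section 5 we compare the traffic with a system of sticky particles. Sections 6 and 7 contain the proofs of the two theorems.

## 2. Definition of model and main results

Cars are points labelled by $n\in\mathbb Z$. They move from left to right, car $n$ behind car $n-1$. The initial positions $y_n$ are strictly decreasing and satisfy
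$$y_n=-n/\lambda+O(1+|n|^{2/3}).\tag{1}$$
This holds almost surely for a Poisson process of density $\lambda$.

The *delays* are independent copies of a variable $\xi>0$ with continuous law $F$, mean 1 and variance $\sigma^2$. We assume throughout that, for some $c_0,C_0>0$,
$$\mathbb P(\xi>w+u)\le C_0e^{-c_0u}\,\mathbb P(\xi>w)\qquad\text{for all }u,w\ge0.\tag{2}$$
Exponential laws, gamma laws and all continuous laws of bounded support qualify. The rules are as follows.

1. At time 0 every car is stopped. It starts after a delay.
2. A moving car has speed 1. It stops spontaneously at rate $\nu>0$ and restarts after a delay.
3. A car that reaches the stopped car ahead is *blocked*. It waits until that car leaves and restarts after a further delay.

The motion of car $n$ up to position $x$ involves only the finitely many cars that start in $[y_n,x]$. Hence the trajectories $\pi_n(t)$ are well defined.

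Let $\Delta=\Delta(\lambda,\nu)$ be the unique positive solution of
$$\lambda(1+\Delta)=1+\frac{\sigma^3\nu}{\Delta^2}.\tag{3}$$

**Theorem 1.** *Let $F$ be as above. For every $\eta>0$ there is $\Delta_0>0$, depending only on $\eta$ and $F$, with the following property. If $\Delta(\lambda,\nu)\le\Delta_0$ and (1) holds, then almost surely, for every $n$, every limit point $v$ of $\pi_n(t)/t$ as $t\to\infty$ satisfies*
$$\Big|\frac1{\lambda v}-1-\Delta\Big|\le\eta\Delta,\qquad \Big|\frac1v-1-\frac{\sigma^3\nu}{\Delta^2}\Big|\le\eta\,\frac{\sigma^3\nu}{\Delta^2}.\tag{4}$$

In particular the loss of flux is
$$1-\lambda v\sim\begin{cases}\sqrt{\sigma^3\nu/(\lambda-1)}&\text{if }\lambda>1\text{ is fixed and }\nu\to0,\\[2pt] \sigma\nu^{1/3}&\text{if }\lambda=1\text{ and }\nu\to0,\\[2pt] \sqrt{\sigma^3\nu/\lambda}&\text{if }\nu\text{ is fixed and }\lambda\to\infty.\end{cases}$$
The theorem also covers the whole critical window $|\lambda-1|=O(\nu^{1/3})$.

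Let $x+\tau_n(x)$ be the time at which car $n$ leaves $x$. In the *outflow model*, cars $1,2,\dots$ are queued at the origin behind car 0, which leaves at time 0 and never stops. For this model and $t,x\ge0$, put
$$H^\varepsilon(t,x)=\frac\varepsilon\sigma\big(\tau_n(\varepsilon x/\nu)-n\big),\qquad n=\lfloor t/\varepsilon^2\rfloor .$$
The law of $H^\varepsilon$ does not depend on $\nu$.

**Theorem 2.** *Let $F$ be as above. As $\varepsilon\to0$, the finite dimensional distributions of $H^\varepsilon$ converge to those of a field $H$ whose law does not depend on $F$. For $t,x>0$, the variable $H(t,x)$ has the law of $\sqrt t\,\mathcal H_{x\sqrt t}$, where $\mathcal H_s$ is Vető's variable (Theorem 8).*

Thus $H(1,0)$ is Gaussian, while $H(1,x)$ has Tracy–Widom fluctuations as $x\to\infty$.

## 3. Construction of the profile of jams

Let $\varepsilon>0$ be small and $\alpha=\varepsilon/\sigma$. We measure positions in units of $\varepsilon/\nu$ and use the car label as time. Put
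$$t_n=\varepsilon^2n,\qquad h_n(x)=\alpha\big(\tau_n(\varepsilon x/\nu)-n\big),\qquad p_n=\nu y_n/\varepsilon,\qquad e_n=-\alpha(y_n+n),$$
with $h_n=-\infty$ to the left of $p_n$. The *profile* $h_n$ is a nondecreasing right continuous step function. Its jump points are the stops of car $n$. We call them *jams*, and we call $h_n(z)$ the *level* of the jam $z$.

*Step $n$* produces $\tilde h=h_{n+1}+\alpha$ from $h_n$. It proceeds from left to right and uses a fresh delay $\xi$ at each stop.

- *Entrance.* We start with $\tilde h(p_{n+1})=e_{n+1}+\alpha+\alpha\xi$.
- *Birth.* At each point of a Poisson process of rate $\varepsilon$ on $(p_{n+1},\infty)$, $\tilde h$ increases by $\alpha\xi$.
- *Survival or death.* A jam $z$ of $h_n$ survives if $\tilde h(z-)<h_n(z)$, and then $\tilde h(z)=h_n(z)+\alpha\xi$. Otherwise it dies, and $\tilde h$ does not jump at $z$.

In the outflow model there are no entrances, and the leftmost jam never dies.

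We attach to each jam $z$ an infinite sequence of delays $\xi_m(z)$. Car $m$ uses $\xi_m(z)$ if it stops at $z$. Thus the level of a jam follows its own random walk, with steps $\alpha(\xi-1)$, as long as the jam lives. The levels of living jams are strictly ordered. Let $\mathcal F_n$ be generated by the births and delays of the cars up to $n$.

The dynamics commutes with translations of position and level. Its restriction to $(-\infty,x]$ does not depend on what happens beyond $x$. By *data* we mean a profile $h_0$ together with the entrances $(p_n,e_n)_{n\ge1}$, if there are any.

**Overshoots.** Fix $y$ with $h_n(y)>-\infty$, and let $z$ be the last jam of $h_n$ in $(-\infty,y]$. Let $q\le z$ be the first point where $\tilde h\ge h_n(y)$, and put $O=(\tilde h(q)-h_n(y))/\alpha$. The only stops of car $n+1$ in $(q,y]$ are births.

If $z$ survives, then $q=z$ and $O=\xi_{n+1}(z)$. If $z$ dies and $q$ is not the entrance, then $O$ is the excess of a fresh delay over a positive threshold known before that delay is drawn. Applying (2) at the successive stops before $z$ gives
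$$\mathbb P(O>u,\ z\text{ dies},\ q\ne p_{n+1}\mid\mathcal F_n)\le C_0e^{-c_0u}\,\mathbb P(z\text{ dies}\mid\mathcal F_n).\tag{5}$$
The restriction $q\neq p_{n+1}$ can be dropped if $e_{n+1}+\alpha\le h_n(y)$.

**A bound from above.** Fix $\gamma\in(0,1/2]$ and put $\beta=\gamma/2$. Unless stated otherwise, constants $C$ depend only on $F$ and $\gamma$. Define
$$Z_n(x)=\int_{\mathbb R}\beta e^{h_n(y\wedge x)-\beta y}\,dy,\qquad\text{so that}\quad Z_n(x)\ge e^{h_n(y)-\beta y}\quad\text{for }y\le x.\tag{6}$$
Let $W_n(x)=\alpha\sum_z e^{h_n(z)-\beta z}$, summed over the jams $z\le x$ of $h_n$. Let $Q_n(x)$ be the same sum restricted to the jams that die in step $n$.

**Lemma 3.** *There is $C$ such that, for small $\varepsilon$, any data, any $x$ and any $N\ge1$, the quantity*
$$\bar Z=Ce^{Ct_N}\Big(Z_0(x)+\sum_{1\le n\le N,\ p_n\le x}e^{e_n-\beta p_n}\Big)$$
*satisfies*
$$\max_{1\le n\le N}\mathbb E\big(Z_n(x)+W_n(x)\big)\le\bar Z,\qquad \mathbb E\sum_{n=1}^{N-1}Q_n(x)\le\bar Z,\qquad \mathbb P\big(\max_{n\le N}Z_n(x)>r\big)\le\bar Z/r .$$

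*Proof.* Delete all stops beyond $x$ and omit $x$ from the notation. Write $\mathbb E_n=\mathbb E(\,\cdot\mid\mathcal F_n)$ and $s_n=e^{e_n-\beta p_n}\mathbf 1\{p_n\le x\}$. The births $w$ of step $n$ have intensity $\varepsilon$, so
$$\mathbb E_n\sum_w e^{h_{n+1}(w-)-\beta w}\le(\varepsilon/\beta)\,\mathbb E_nZ_{n+1}<\infty.\tag{7}$$
By the description of overshoots,
$$e^{h_{n+1}(y)}\le e^{h_n(y)+\alpha(O-1)}\mathbf 1\{q\ne p_{n+1}\}+e^{h_{n+1}(p_{n+1})}\mathbf 1\{y\ge p_{n+1}\}+\sum_{w\le y}\big(e^{h_{n+1}(w)}-e^{h_{n+1}(w-)}\big).$$
The first term is absent if $h_n(y)=-\infty$. By (5), its conditional mean is at most
$$e^{h_n(y)}\big(1+C\varepsilon^2+C_1\alpha\,\mathbb P(z\text{ dies}\mid\mathcal F_n)\big).\tag{8}$$
Integrating against $\beta e^{-\beta y}$ and using (7), we get
$$\mathbb E_nZ_{n+1}\le(1+C\varepsilon^2)Z_n+C_1\mathbb E_nQ_n+Cs_{n+1}+C\varepsilon^2\mathbb E_nZ_{n+1}.$$
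Counting survivors, the entrance and births gives
$$\mathbb E_nW_{n+1}\le(1+C\varepsilon^2)(W_n-\mathbb E_nQ_n)+Cs_{n+1}+C\varepsilon^2\mathbb E_nZ_{n+1}.$$
Hence $Z_n'=Z_n+(C_1+1)W_n$ satisfies
$$\mathbb E_nZ'_{n+1}\le(1+C\varepsilon^2)Z'_n-\mathbb E_nQ_n+Cs_{n+1}.\tag{9}$$

In step 0 we bound the probability in (8) by 1 instead, and obtain $\mathbb EZ_1\le C(Z_0+s_1)$. Next,
$$Z_1=\sum_ze^{-\beta z}\big(e^{h_1(z)}-e^{h_1(z-)}\big).$$
At each stop, $h_1(z)=b+\alpha\xi$ with $b\ge h_1(z-)$ known before $\xi$ is drawn. The stop contributes on average at least $\alpha e^{b-\beta z}$ to $Z_1$, and at most twice that to $W_1$. So $\mathbb EZ_1'\le C(Z_0+s_1)$.

Iterating (9) gives the first two bounds. The third is the maximal inequality for the supermartingale $(1+C\varepsilon^2)^{-n}Z'_n+C\sum_{n<m\le N}s_m$. ∎

**A bound from below.**

**Lemma 4.** *Let $S_N=\alpha\sum_{i=1}^N(\xi_i-1)$, where the $\xi_i$ are independent delays. There is $c=c(F)>0$ such that, for any data with $h_0(y)>-\infty$, any $d>0$ and any $K\in\mathbb R$,*
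$$\mathbb P\big(h_N(y+d)<h_0(y)+K\big)\le\exp\big(-cd\,\mathbb E(S_N-K)^+\big).$$
*For $K=-r<0$ the right side is at most $e^{-cdr}$.*

*Proof.* Here position plays the role of time. The functions $u_m(x)=h_m(x)/\alpha+m$ are nondecreasing in $m$ and in $x$. Put $a=u_0(y)+N+K/\alpha$, and suppose $x>y$ and $u_N(x-)<a$.

Each car $m\in\{1,\dots,N\}$ stops spontaneously at rate $\varepsilon$. Let $\xi_1,\dots,\xi_N$ be the delays the cars would use at $x$, and set
$$r_m=u_m(x-)+\xi_m+\dots+\xi_N,\qquad M_m=\max\{a,r_{m+1},\dots,r_N\}.$$
If car $m$ stops at $x$ and $r_m>M_m$, then cars $m+1,\dots,N$ are all blocked at $x$, and $u_N(x)=r_m>a$.

We have $r_m-\xi_m\le M_m$, and both sides are independent of $\xi_m$. So (2) gives $\mathbb E(r_m-M_m)^+\le C\,\mathbb P(r_m>M_m)$. By telescoping,
$$\sum_m(r_m-M_m)^+\ge(r_1-a)^+\ge(S_N-K)^+/\alpha .$$
Therefore $u_N$ jumps above $a$ at rate at least $(\sigma/C)\,\mathbb E(S_N-K)^+$, whatever the current state. ∎

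From now on $T>0$, and $N$ is an integer with $|t_N-T|\le\varepsilon^2$. We call the data *admissible* if
$$h_0(y)\le\gamma y\ \text{ for }y\le0,\qquad e_n\le\gamma p_n-1/\varepsilon\ \text{ for }1\le n\le N\text{ with }p_n\le0 .$$
For such data and $x\le0$, the sum over entrances in Lemma 3 is at most $Ne^{-1/\varepsilon}$, and $Z_0(x)\le2$. So $\bar Z\le Ce^{CT}$ for small $\varepsilon$.

## 4. Busy cycles of spontaneous jams

Fix a grid $x_0<\dots<x_k=0$. Write $\mathbf h_n=(h_n(x_0),\dots,h_n(x_k))$ and $Z_n=Z_n(0)$. Let $z_{n,j}$ be the last jam of $h_n$ in $(-\infty,x_j]$, and put
$$\mathcal A_n=\frac12\sum_{i,j:\ z_{n,i}=z_{n,j}}\partial_i\partial_j+\sum_j(x_j-z_{n,j})\,\partial_j .$$

**Proposition 5.** *Fix $M>0$ and a smooth function $G$ on $[0,T+1]\times\mathbb R^{k+1}$, bounded and with bounded derivatives. Let*
$$\zeta=N\wedge\min\{n:\ h_n(x_0)<-M\text{ or }Z_n>e^M\}.$$
*As $\varepsilon\to0$, uniformly over admissible data with $h_0(x_0)\ge-M$,*
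$$\Big|\mathbb EG(t_\zeta,\mathbf h_\zeta)-G(0,\mathbf h_0)-\varepsilon^2\,\mathbb E\sum_{n<\zeta}(\partial_t+\mathcal A_n)G(t_n,\mathbf h_n)\Big|\le2\|G\|_\infty\,\mathbb P(Z_\zeta>e^M)+o(1).$$

*Proof.* We consider only jams in $(-\infty,0]$. We use three parameters: $K>M+2$, an integer $A$, and $L$. We let $\varepsilon\to0$, then $L\to\infty$, then $A\to\infty$, and last $K\to\infty$. In this proof $C$ may depend on all that is fixed in the statement, but not on $\varepsilon,K,A,L$.

Put $D=(M+K+2)/\beta$ and $\nabla_n=\nabla G(t_n,\mathbf h_n)$. By (6),
$$Z_n\le e^M\quad\text{implies}\quad h_n(-D)\le-K-2.\tag{10}$$
By Lemma 3,
$$\mathbb E\,\#\{\text{deaths at level}\ge-r\text{ in steps }1,\dots,N-1\}\le Ce^r/\varepsilon.\tag{11}$$

**Taylor expansion.** Call step $n$ *live* if $n<\zeta$ and $Z_{n+1}\le e^M$. For a live step define $R_n\in\mathbb R^{k+1}$ by
$$h_{n+1}(x_j)=h_n(x_j)+\alpha\big(\xi_{n+1}(z_{n,j})-1\big)+\alpha R_{n,j}.$$
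For other steps put $R_n=0$. Then $R_{n,j}=0$ unless $z_{n,j}$ dies or there is a birth in $(z_{n,j},x_j]$.

In a live step, (10) shows that the point $q$ associated with $y=x_j$ lies in $(-D,0]$. Hence
$$|R_{n,j}|\le\mathbf 1\{z_{n,j}\text{ dies}\}\big(O+\xi_{n+1}(z_{n,j})\big)+B_n,$$
where $B_n$ is the sum of the delays at the births of step $n$ in $(-D,0]$. By (5) and (11),
$$\mathbb E\sum_n|R_n|^2\le CK/\varepsilon.\tag{12}$$

Split each increment of $\mathbf h_n$ into the random walk part and the rest. The random walk part gives the term $\partial_t$ and the second order part of $\mathcal A_n$, with error $O(\varepsilon^3)$ per step. In a live step the rest gives $\alpha R_n\cdot\nabla_n$, with error at most
$$C\varepsilon^2|R_n|\Big(1+|R_n|+\sum_j\xi_{n+1}(z_{n,j})\Big).$$
By (12) and Cauchy–Schwarz, these errors have total expectation $o(1)$. A step $n<\zeta$ that is not live is the last one, and then $Z_\zeta>e^M$. It costs at most $2\|G\|_\infty$. So it remains to prove
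$$\alpha\,\mathbb E\sum_nR_n\cdot\nabla_n=\varepsilon^2\,\mathbb E\sum_{n<\zeta}\sum_j(x_j-z_{n,j})\,\partial_jG(t_n,\mathbf h_n)+o(1).\tag{13}$$

**The busy cycle of a birth.** Call a birth at $y$ in step $n$ *relevant* if $n<\zeta$, $y\in(-D,0]$ and $h_{n+1}(y-)\ge-K$. Let $z$ be the last stop of car $n+1$ before $y$. Consider the walk
$$\sum_{i=n+2}^m\big(\xi_i(z)-\xi_{i-1}(y)\big),\qquad m\ge n+2 .$$
Let $\bar n$ be the first $m$ at which it is nonnegative, and let $I$ be its value there. Suppose $z$ survives and nothing is born between $z$ and $y$. Then car $\bar n$ is the first car not blocked at $y$, and it passes $y$ a time $I$ after its predecessor left. So $I$ is the idle period of a $GI/GI/1$ queue.

For a random walk with symmetric continuous steps of variance $s^2$, the first ladder height has mean $s/\sqrt2$ (Spitzer [14]; see [7, XVIII.5]). Here $s^2=2\sigma^2$, so $\mathbb EI=\sigma$. By (2), $I$ has an exponential tail. The delay $\xi_{\bar n}(y)$ has law $F$, since it is not used to determine $\bar n$. Therefore
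$$J=\xi_{n+1}(y)+I-\xi_{\bar n}(y)$$
has mean $\sigma$ and finite variance. It is independent of $\mathcal F_n$ and of the motion of car $n+1$ before $y$.

Let $\chi$ be the vector with coordinates $\mathbf 1\{z_{n,j}<y\le x_j\}$. Every birth with $n<\zeta$ and $\chi\ne0$ is relevant. Since births have intensity $\varepsilon$ and $\alpha\varepsilon\sigma=\varepsilon^2$, the main term on the right of (13) equals
$$\alpha\,\mathbb E\sum_{\text{relevant births}}J\,\chi\cdot\nabla_n .$$

**Isolated births.** The *period* of a birth in step $n$ consists of the steps $n,\dots,n+A-1$. A relevant birth at $y$ is *isolated* if

- (i) $n+A<\zeta$;
- (ii) there is no other birth in $(-D,0]$ during its period;
- (iii) no jam other than $y$ dies at a level $\ge-K-1$ during its period;
- (iv) $\bar n\le n+A$.

Isolated births have disjoint periods. A level falls by at most $\alpha$ per step, so $z$ and all the $z_{n,j}$ survive the period of an isolated birth. In that period $R$ vanishes except for
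$$R_n=\xi_{n+1}(y)\,\chi,\qquad R_{\bar n-1}=\big(I-\xi_{\bar n}(y)\big)\chi ,$$
and these add up to $J\chi$. Moreover, $|\nabla_{\bar n-1}-\nabla_n|\le C\varepsilon(A+\Sigma)$, where $\Sigma$ is the sum of the delays attached to $y$ and to the $z_{n,j}$ during the period. Thus isolated births contribute equally to both sides of (13), up to $o(1)$.

Call a step *stray* if $R_n\ne0$ and it is not in the period of an isolated birth. Let $\mathcal N$ be the number of stray steps plus the number of relevant births that are not isolated. By (12) and Cauchy–Schwarz, these contribute at most $C(K\varepsilon\,\mathbb E\mathcal N)^{1/2}$ to (13). So it suffices to show
$$\limsup_{\varepsilon\to0}\varepsilon\,\mathbb E\mathcal N\le Ce^{-K}+CK\big(A/L+\mathbb P(\bar n-n>A)\big).\tag{14}$$

**Most relevant births are isolated.** The expected number that violate (ii) is at most $NA(\varepsilon D)^2$, which is bounded as $\varepsilon\to0$. At most one violates (i) but not (ii). Those that violate (iv) give the last term of (14).

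For (iii) we use Mecke's formula for Poisson processes. We add a birth at $y$ in step $n<N-A$ and bound the probability that it is relevant, satisfies (ii) and violates (iii). We then integrate against $\varepsilon\,dy$ on $(-D,0]$ and sum over $n$. Consider two events for the system without the added birth:

- $E_n$: some jam dies at a level $\ge-K-1$ in steps $n,\dots,n+A-1$;
- $E'_n$: two jams of $h_{n+1}$ have levels $\ge-K$ that differ by at most $\alpha L$.

Given $E_n'$, the walks of two such jams change order with probability at least $1/2$ within a number of steps that depends only on $L$ and $F$. One of the two jams has then died at a level $\ge-K-1$. So (11) gives $\sum_n\mathbb P(E_n\cup E_n')=O(1/\varepsilon)$ for fixed $K,A,L$. These events contribute $O(1)$ to $\mathbb E\mathcal N$.

Suppose now that neither event occurs, and that the added birth is relevant and satisfies (ii). It changes nothing to the left of $y$. Let $z'$ be the first stop of car $n+1$ in $(y,0]$ in the original system. If there is none, (iii) holds. Otherwise $z'$ is a surviving jam of $h_n$, and $h_{n+1}(z')-h_{n+1}(z)>\alpha L$. Assume
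$$\xi_{n+1}(z')+\sum_{i=n+1}^{n+A}\xi_i(y)+\sum_{i=n+2}^{n+A}\xi_i(z)\le L .$$
Then cars $n+1,\dots,n+A$ are still blocked at $z'$ after the addition. They leave $z'$ at the same times as before, so (iii) holds. The displayed inequality fails with probability at most $2A/L$. This gives the term $CKA/L$ in (14).

**Few steps are stray.** In a stray step $n\ge1$, either a relevant birth that is not isolated occurs, or a jam dies at a level $\ge-M$. If that jam came from a relevant birth, the birth was not isolated. These cases have been counted above. By (10), two kinds of dying jam remain.

(a) *The jam started from a level $b<-K$.* Here $b$ is $h_{m+1}(y-)$ for a birth in step $m\ge1$, the entrance level for an entrance, and $h_1(y)$ for a jam of $h_1$. By Doob's inequality, its walk reaches $-M$ before time $N$ with probability at most $Ce^{2b}\le Ce^{-K}e^b$. By (7) and Lemma 3, the sum of $e^b$ over all such jams has expectation at most $C/\varepsilon$. This gives the term $Ce^{-K}$.

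(b) *The jam belongs to $h_1$ and has level in $[-K,M]$.* Cover this range by $CK/(\varepsilon L)$ intervals of length $\alpha L$. Each stop of car 1 raises its level by at least $\alpha$ times a fresh delay. So the number of jams of $h_1$ in one interval has second moment bounded in terms of $L$.

Let $n_0=\lceil\varepsilon^{-1/2}\rceil$. Two jams in the same interval are both alive at time $n_0$ only if their walks have not changed order. Given $\mathcal F_1$, this has probability $o(1)$. Each interval therefore has on average at most $1+o(1)$ survivors at time $n_0$. The expected number of steps in which a jam of this kind dies is at most $n_0+CK/(\varepsilon L)$.

This proves (14). ∎

## 5. Sticky particles associated to the traffic model

Let $\delta_j=x_j-x_{j-1}$ and let $\delta>0$ be an upper bound for the $\delta_j$. Let $\Gamma$ be the set of nondecreasing vectors in $\mathbb R^{k+1}$. Inequalities between vectors, and the addition of a scalar to a vector, are understood coordinatewise.

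Put $q_j(w)=\prod_{i=1}^j(1+\delta_i/w)$. For $t>0$ and $0<c<\min_j\delta_j$ define
$$\psi_{rj}(t,y)=-\frac1{2\pi i}\int_{-c+i\mathbb R}\frac{q_j(w)}{q_r(w)}\,e^{tw^2/2+wy}\,\frac{dw}w,\qquad u_t(a,b)=\det\big[\psi_{rj}(t,a_j-b_r)\big]_{r,j=0}^k .$$
The form of this determinant follows [13, 16]. Related formulas appear in [6], and second order boundary conditions like those below appear in the Bethe ansatz for sticky Brownian motions [3].

**Lemma 6.** (a) *Partition $\{0,\dots,k\}$ into intervals on which $a$ is constant. Write $i\sim j$ if $i$ and $j$ lie in the same interval, and let $i(j)$ be the least element of the interval containing $j$. Then, with derivatives taken in $a$,*
$$\partial_tu=\frac12\sum_{i\sim j}\partial_i\partial_ju+\sum_j(x_j-x_{i(j)})\,\partial_ju.\tag{15}$$
(b) *There are random vectors $Y_t^a$ and $\hat Y_t^b$ in $\Gamma$ such that, for all $a,b\in\Gamma$,*
$$u_t(a,b)=\mathbb P(Y_t^a\le b)=\mathbb P(a\le\hat Y_t^b).\tag{16}$$
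*They have exponential moments, locally bounded in $t$, and $\mathbb E|\hat Y^b_t-b|\to0$ as $t\to0$.*

*Proof.* (a) Let $c_j(y)=(\psi_{rj}(t,y-b_r))_r$ be the $j$th column. Since $wq_j=(w+\delta_j)q_{j-1}$, we have $c_j'=c_{j-1}'+\delta_jc_{j-1}$.

Suppose $i<j$ and $a_i=\dots=a_j$. Then $(\partial_i+\delta_{i+1})\partial_ju$ is a determinant whose columns in positions $i,\dots,j$ are
$$c'_{i+1},\ c_{i+1},\ \dots,\ c_{j-1},\ c_j',$$
all evaluated at the same point. It vanishes, because $c_j'-c'_{i+1}=\sum_{l=i+1}^{j-1}\delta_{l+1}c_l$. Sum this identity over the pairs $i<j$ with $i\sim j$, and add the heat equation $\partial_tu=\frac12\sum_j\partial_j^2u$.

(b) The function $\psi_{rj}(t,\cdot)$ is the convolution of the heat kernel with a function $\psi_{rj}(0,\cdot)$ of polynomial growth. For $j\ge r$ the only pole of the integrand is 0, so $\psi_{rj}(0,y)=0$ for $y>0$. For $j<r$ all poles lie to the left of the contour, so $\psi_{rj}(0,y)=0$ for $y<0$. Also $\psi_{jj}(0,y)=\mathbf 1\{y<0\}$.

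Let $a,b\in\Gamma$ with $a_j\ne b_r$ for all $j,r$. If $a\le b$, the matrix at $t=0$ is triangular with unit diagonal. If $a_m>b_m$, its entries with $r\le m\le j$ vanish, so it is singular. Hence $u_t(a,b)\to\mathbf 1\{a\le b\}$ as $t\to0$.

Consider the following chain, started from a point of $\Gamma\cap(2\varepsilon\mathbb Z)^{k+1}$ that tends to $a$. At each step, every maximal block of equal coordinates draws an independent variable $\omega$. This variable is 0 with probability $1/2$ and otherwise exponential of mean 1. Coordinate $j$ moves by $+\varepsilon$ if $\omega\le\varepsilon(x_j-x_{i(j)})$, and by $-\varepsilon$ otherwise.

The chain stays in $\Gamma$ and has drift $O(\varepsilon^2)$. Its generator is $\varepsilon^2$ times the operator in (15), up to $O(\varepsilon^3)$. Let $Y_t^a$ be a subsequential limit in law of its position after $\lfloor t/\varepsilon^2\rfloor$ steps. By (15),
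$$\mathbb Eu_s(Y^a_t,b+r)=u_{t+s}(a,b+r)\qquad\text{for }s>0,\ r\in\mathbb R.$$
Letting $s\to0$ gives $\mathbb P(Y_t^a\le b+r)=u_t(a,b+r)$ for all but countably many $r$. Letting $r\downarrow0$ gives the first equality in (16).

Write $a^*=(-a_k,\dots,-a_0)$, and let $u^*$ be the determinant for the reflected grid $-x_k<\dots<-x_0$. Its entries are $\psi^*_{rj}=\psi_{k-j,k-r}$, so $u_t(a,b)=u_t^*(b^*,a^*)$. Take $\hat Y_t^b=(Y_t^{b^*})^*$, with $Y$ built on the reflected grid. The moment statements follow from the bounds on the steps and drift of the chain. ∎

Fix $b\in\Gamma$ and a smooth probability density $\varphi$ of compact support, with distribution function $f$. Put $\Lambda(t)=-\hat Y^b_t$, so that $\Lambda_0\ge\dots\ge\Lambda_k$. Define
$$G_t(a)=1-\int u_t(a,b+r)\,\varphi(r)\,dr,\qquad G_0(a)=f\big(\max_j(a_j-b_j)\big).$$
By (16), for $a\in\Gamma$,
$$G_t(a)=\mathbb Ef\big(\max_j(a_j+\Lambda_j(t))\big).\tag{17}$$
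Thus $G_t$ solves (15), is nondecreasing on $\Gamma$, and tends to $G_0$ uniformly on $\Gamma$ as $t\to0$.

**Proposition 7.** *Fix $K>0$. As $\varepsilon\to0$, uniformly over admissible data with $h_0(x_0)\ge-K$,*
$$G_T(\mathbf h_0)-o(1)\le\mathbb EG_0(\mathbf h_N)\le G_T(\mathbf h_0+\delta T)+B\,\varepsilon^2\sum_{n<N}\mathbb E\int_{-\infty}^{x_0-\delta}e^{h_n(y)}dy+o(1),$$
*where $B=e^{\delta T}\sup_r\big(e^{-r}\varphi(r)\big)\sup_{0<t\le T+1}\mathbb Ee^{\Lambda_0(t)}$.*

*Proof.* We first show that the two stopping conditions in $\zeta$ are unlikely to occur when $M$ is large. For the condition on $Z_n$ this is Lemma 3. For the other, apply Proposition 5 to $e^{-t/2-a_0-M}$, smoothly truncated where $a_0<-M-1$. The operator $\partial_t+\mathcal A_n$ is nonpositive on this function. So the probability that either condition occurs by time $N$ is $O(e^{-M})+o(1)$.

Partition the indices according to the value of $z_{n,j}$. For a block $P$, let $z_P$ be that value and let $\partial_P=\sum_{j\in P}\partial_j$. Different blocks have different levels, so $\partial_PG_t\ge0$ at $\mathbf h_n$ and at its translates. By (15), at these points
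$$\mathcal A_nG_t-\partial_tG_t=\sum_P(x_{\min P}-z_P)\,\partial_PG_t .$$
All the coefficients are nonnegative. They are at most $\delta$, except possibly for the block $P_0$ that contains 0.

Let $s>0$ be small. Apply Proposition 5 to the two functions
$$G_{T+s-t}(a)\qquad\text{and}\qquad G_{T+s-t}\big(a+\delta(T-t)\big).$$
To do so, modify them outside a neighbourhood of $[0,T]\times(\Gamma\cap[-M,M]^{k+1})$ so that they have compact support and are bounded by 2.

On the first function, $\partial_t+\mathcal A_n$ is nonnegative. On the second it is at most $(x_0-\delta-z_{n,0})^+\partial_{P_0}G$. By (17),
$$\partial_{P_0}G_t(a)\le\mathbb E\varphi\big(a_0+\Lambda_0(t)\big)\le\sup_r\big(e^{-r}\varphi(r)\big)\,e^{a_0}\,\mathbb Ee^{\Lambda_0(t)}.$$
Since $h_n$ is constant on $[z_{n,0},x_0]$,
$$(x_0-\delta-z_{n,0})^+e^{h_n(x_0)}\le\int_{-\infty}^{x_0-\delta}e^{h_n(y)}dy .$$
Let $\varepsilon\to0$, then $M\to\infty$, then $s\to0$. ∎

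## 6. Outflow of an infinite jam

In Bernoulli–exponential first passage percolation [2], each site of $\mathbb Z_+^2$ has an upward edge and a rightward edge. One of the two, chosen by a fair coin, has passage time 0. The other has an exponential passage time of mean 1. All these variables are independent. Let $L_n(r)$ be the largest value of $j-i$ among the sites $(i,j)$ with $i+j=n$ that can be reached from the origin within time $r$. The following is [15, Theorems 1.1 and 1.3], with both rates equal to 1.

**Theorem 8 (Vető).** *For $s>0$, $n^{-1/2}L_n(sn^{-1/2})$ converges in law, as $n\to\infty$ through even integers, to a variable $\mathcal H_s$ whose distribution function is an explicit Fredholm determinant. As $s\to\infty$,*
$$2^{4/9}3^{-1/3}s^{1/9}\big(\mathcal H_s-3(s/4)^{1/3}\big)$$
*converges in law to the GUE Tracy–Widom distribution.*

**Proof of Theorem 2.** The process $H^\varepsilon(\cdot,0)$ is a rescaled random walk, and $H^\varepsilon$ is nondecreasing in $x$. Lemma 3 and (6) give
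$$\mathbb Ee^{H^\varepsilon(t,x)}\le Ce^{Ct+\beta x}.\tag{18}$$
So the finite dimensional distributions are tight.

Take a grid $0=x_0<\dots<x_k$ of mesh at most $\delta$ that contains the positions of interest. Outflow profiles with $\mathbf h_0$ in a fixed compact set become admissible after a translation. For them the integral in Proposition 7 is zero. Concentrate $\varphi$ just to the left or just to the right of 0, and use the continuity of $u$. We get, uniformly over these profiles,
$$u_T(\mathbf h_0+\delta T,b)-o(1)\le\mathbb P(\mathbf h_N\le b)\le u_T(\mathbf h_0,b)+o(1).\tag{19}$$

Fix times $0<s_1<\dots<s_m$ and $b^1,\dots,b^m\in\Gamma$. Let $P^\varepsilon(b^1,\dots,b^m)$ be the probability that $H^\varepsilon(s_i,x_j)\le b^i_j$ for all $i,j$. Since $H^\varepsilon$ is monotone in $x$, thresholds in $\Gamma$ determine the joint law. Define $U(b^1)=u_{s_1}(0,b^1)$ and, recursively,
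$$U(b^1,\dots,b^m)=\mathbb E\,U\big(b^1,\dots,b^{m-2},\ b^{m-1}\wedge\hat Y^{b^m}_{s_m-s_{m-1}}\big).$$

Condition on the profile at time $s_{m-1}$ and apply (19). The second equality in (16) turns the constraint at time $s_m$ into an independent random constraint at time $s_{m-1}$. Induction on $m$ and Fatou's lemma give
$$U(b^1-\delta s_1,\dots,b^m-\delta s_m)\le\liminf_{\varepsilon\to0}P^\varepsilon\le\limsup_{\varepsilon\to0}P^\varepsilon\le U(b^1,\dots,b^m).\tag{20}$$
The function $U$ does not depend on $F$. Take two subsequential limits, possibly for different delay laws. By (20), the distribution function of each is bounded by that of the other shifted by $\delta s_m$. As $\delta$ is arbitrary, the two limits coincide. This proves convergence and independence of $F$.

To identify the marginals, put $h_n(x)=\varepsilon L_n(\varepsilon x)$. A maximal interval $[z,z')$ on which $h_n$ is constant corresponds to a site reached at time $\varepsilon z$. Let $\omega$ be the passage time of its upward edge. For $x\in[z,z')$, the increment $h_{n+1}(x)-h_n(x)$ is $\varepsilon$ if $\omega\le\varepsilon(x-z)$, and $-\varepsilon$ otherwise. Different intervals use independent variables $\omega$.

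By Taylor's formula, the conditional mean increment of a smooth function of $\mathbf h_n$ is given by $\varepsilon^2\mathcal A_n$, up to $O(\varepsilon^3)$. Tightness is clear, since the steps are $\pm\varepsilon$ and the drift is $O(\varepsilon^2)$. So the proofs of (19) and (20) apply to this model, and it has the same limit $H$. Theorem 8 shows that $H(t,x)$ has the law of $\sqrt t\,\mathcal H_{x\sqrt t}$. ∎

We record two consequences. Define
$$\ell(t,x)=3(t^2x/4)^{1/3}=\inf_{\mu>0}\big(\mu t+x/\mu^2\big).$$
By Theorem 8, for each $r\ge0$,
$$H(T,rT)/T\to\ell(1,r)\quad\text{in probability as }T\to\infty.\tag{21}$$
Next, return to a grid with $x_k=0$ and take $b=0$. Applying (20) with $m=1$ to the reflected grid gives the stochastic inequalities
$$\Lambda_j(t)\preceq H(t,-x_j)\preceq\Lambda_j(t)+\delta t.\tag{22}$$

## 7. Speed of a car

We first describe the evolution over a long but fixed rescaled time, uniformly in the data. We then iterate this description.

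**Proposition 9.** *Let $\eta'>0$. If $T$ is large enough, and then $\varepsilon$ is small enough, all admissible data satisfy*
$$\mathbb P\big(|h_N(0)\vee(-T)-V\vee(-T)|>\eta'T\big)\le\eta',\qquad\text{where }V=\sup_{x\ge0}\big(h_0(-x)+\ell(T,x)\big).$$

*Proof.* Let $\delta=1/T$ and $K=K_0T$, with $K_0$ large in terms of $F$ and $\gamma$. We have $\ell(T,x)\le CT+\gamma x/2$. Hence $V\le CT$, and the points $x$ with $h_0(-x)<-K$ contribute at most $CT-K/2\le-T$ to the supremum.

If $x\le0$ and $h_0(x)<-K$, then $h_0(y\wedge x)\le-K/4+3\gamma(y\wedge0)/4$ for all $y$. So
$$Z_0(x)\le3e^{-K/4}.\tag{23}$$
If $h_0(0)<-K$, the claim now follows from (6) and Lemma 3.

Otherwise let $x_0$ be the least multiple of $\delta$ with $h_0(x_0)\ge-K$. Take as grid the multiples of $\delta$ in $[x_0,0]$. Since $|x_0|\le K/\gamma$, only finitely many grids occur for each $T$. Take $b=0$ and put
$$V'=\max_j\big(h_0(x_j)+\Lambda_j(T)\big).$$
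By (21), (22), the monotonicity of $\Lambda_j$ in $j$ and the continuity of $\ell$,
$$\max_j|\Lambda_j(T)-\ell(T,-x_j)|=o(T)$$
in probability, uniformly over these grids. Moving $-x$ up to the next grid point does not lower $h_0(-x)$, and lowers $\ell(T,x)$ by at most $\ell(T,\delta)=o(T)$. Hence $V'\vee(-T)-V\vee(-T)=o(T)$ in probability, uniformly in the data.

Apply Proposition 7 with $\varphi\le2$ supported in $[r,r+1]$, where $r$ is one of the finitely many integers in $[-T,CT]$. By (18) and (22), $B\le Ce^{CT-\beta x_0}$. The integral in Proposition 7 is at most $\beta^{-1}e^{\beta x_0}Z_n(x_0-\delta)$. By (23) and Lemma 3, the whole error term is at most $Ce^{CT-K/4}+o(1)$. So, by (17),
$$\mathbb P(h_N(0)>r)\ge\mathbb P(V'\ge r+1)-o(1),$$
$$\mathbb P(h_N(0)\ge r+1)\le\mathbb P(V'+1>r)+Ce^{CT-K/4}+o(1).$$
For large $K_0$ the exponential term vanishes as $T\to\infty$, and the claim follows. ∎

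**Proof of Theorem 1.** Relabelling preserves (1), so it suffices to treat car 0. Put
$$\varepsilon=\Delta/\sigma,\qquad\kappa=\nu/(\lambda\varepsilon^3).$$
Equation (3) reads $1/\lambda-1=\sigma\varepsilon(1-\kappa)$. By (1),
$$p_n=-\kappa t_n+O(1+|n|^{2/3}),\qquad e_n=(1-\kappa)t_n+O(1+|n|^{2/3}).\tag{24}$$
In this proof the symbols $O$ and $o$ may depend on $\lambda$, $\nu$ and the initial positions. The parameters $d,\gamma,\Theta,\eta',T$ chosen below, and the required smallness of $\varepsilon$, depend only on $F$ and $\eta$.

Let $0<\eta\le1/8$ and $\eta_1=\eta/(1+\kappa)$. We shall prove that, for small $\varepsilon$, almost surely
$$1-5\eta_1\le\liminf_{x\to\infty}\frac{h_0(x)}x\le\limsup_{x\to\infty}\frac{h_0(x)}x\le1+\eta_1.\tag{25}$$
In the original units, (25) says that every limit point $v$ satisfies $1/v=1+s'\sigma^3\nu/\Delta^2$ for some $s'$ with $|s'-1|\le5\eta_1$. Since $\sigma^3\nu/\Delta^2=\lambda\kappa\Delta$, equation (3) then gives
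$$1/(\lambda v)=1+\Delta+\kappa\Delta(s'-1).$$
So (25) implies (4), with $5\eta$ in place of $\eta$.

Let $N_1=\lfloor\varepsilon^{-2}\rfloor$ and $N=\lfloor T\varepsilon^{-2}\rfloor$. By Lemma 4 and the central limit theorem, there is $d\ge2$ such that, for small $\varepsilon$ and any data with $h_0(y)>-\infty$,
$$\mathbb E\big[(h_{N_1}(y+d)-h_0(y))\wedge4\big]\ge3.\tag{26}$$
We take $\gamma=1/d$.

**Upper bound.** Put $s=1+\eta_1$ and $\mu=1+\kappa\eta_1$, so that $\mu^2s\ge1+\eta$. The infimum formula for $\ell$ gives $\ell(T,x)\le T/\sqrt s+sx$ and $\ell(T,x)\le2T+x/4$. Therefore
$$\ell(T,x)-sx-\mu T\le\min\{-\eta T/3,\ T-3x/4\}\le-\eta T/6-\eta x/12.\tag{27}$$

Fix a large $X$. The cars $n\le0$ with $p_n\le X$ have $|n|=O(X)$. For them, $e_n-\mu t_n-sp_n=O(X^{2/3})$, because the linear terms from (24) cancel. Let $\rho=O(X^{2/3})$ exceed all these numbers by $2T+1/\varepsilon$. For $x\le X$ put
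$$\Psi_n(x)=h_n(x)-\mu t_n-sx,\qquad M_n(x)=\rho\vee\sup_{y\le x}\big(\Psi_n(y)-\eta(x-y)/12\big).$$

Let $n\le-N$ and condition on $\mathcal F_n$. The profile
$$y\mapsto h_n(x+y)-\mu t_n-sx-M_n(x)$$
is at most $(s-\eta/12)y$ for $y\le0$. With the translated entrances it forms admissible data. By (27), these data have $V\le\mu T-\eta T/6$. If $\eta'\le\eta/12$, Proposition 9 shows that
$$\Psi_{n+N}(x)-M_n(x)\le-\eta T/12+2\varepsilon^2$$
with conditional probability at least $1-\eta'$. By Lemma 3, the exponential of the left side has conditional mean at most $Ce^{CT}$.

Let $\theta=\Theta/T$ with $T\ge2\Theta$. The inequalities of Cauchy–Schwarz and Jensen give
$$\mathbb E\big(e^{\theta\Psi_{n+N}(x)}\mid\mathcal F_n\big)\le\big(2e^{-\eta\Theta/12}+C\sqrt{\eta'}\,e^{C\Theta}\big)\,e^{\theta M_n(x)}.\tag{28}$$
Since $h_n$ is nondecreasing and $s\le2$,
$$e^{\theta M_n(x)}\le e^{\theta\rho}+\sum_{i\ge0}e^{2-\eta i/12}\,e^{\theta\Psi_n(x-i/\theta)}.$$
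The sum $C_\eta=\sum_{i\ge0}e^{2-\eta i/12}$ does not depend on $\Theta$. Choose $\Theta$ large and then $\eta'$ small, so that the prefactor in (28) is at most $1/(2C_\eta)$. Then $a_n=\sup_{x\le X}\mathbb Ee^{\theta\Psi_n(x)}$ satisfies
$$a_{n+N}\le\tfrac12\big(a_n+e^{\theta\rho}\big).$$
For very negative $n$ we have $p_n>X$, so $a_n=0$. Hence $a_0\le e^{\theta\rho}$, and
$$\mathbb P\big(h_0(X)>sX+\rho+\sqrt X\big)\le e^{-\theta\sqrt X}.$$
The Borel–Cantelli lemma along integers $X$, and the monotonicity of $h_0$, give the upper bound in (25).

**Lower bound.** Let $m$ be large and $m'=\lceil m^{3/4}\rceil$. Start from the label $n_0=-(m'N_1+mN)$ and the position $X_0=p_{n_0}$. Define $(n_i,X_i)$ by making $m'$ *short stages* of size $(N_1,d)$, followed by $m$ *long stages* of size $(N,T/2)$. The short stages serve to move away from the entrances. The final label is 0, and the final position is
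$$X^{(m)}=m(\kappa t_N+T/2)+o(m).$$

Put $\Phi_i=\max_{y\le X_i}(h_{n_i}(y)-\gamma y)$, and let $w_i$ be a jam where the maximum is attained. Define
$$U_i=\big(h_{n_{i+1}}(w_i+X_{i+1}-X_i)-h_{n_i}(w_i)\big)\wedge2T .$$
Then
$$\Phi_{i+1}-\Phi_i\ge U_i-\gamma(X_{i+1}-X_i).\tag{29}$$
In a short stage, $\mathbb E(U_i\mid\mathcal F_{n_i})\ge3$ by (26).

Call a long stage *safe* if $\Phi_i\ge e_n-\gamma p_n+1/\varepsilon$ for all $n_i<n\le n_{i+1}$. In a safe stage, put $x=w_i+T/2$ and $\Phi'=\max_{y\le x}(h_{n_i}(y)-\gamma y)\ge\Phi_i$. The profile
$$h'(y)=h_{n_i}(x+y)-\gamma x-\Phi',$$
with the translated entrances, forms admissible data. The maximum $\Phi'$ is attained in $[w_i,x]$, so $V\ge h'(0)\ge-T/4$. Also $V\ge h'(-T/2)+3T/2$, since $\ell(T,T/2)=3T/2$.

By Proposition 9, $U_i\ge(3/2-\eta')T$ with conditional probability at least $1-\eta'$. By Lemma 4, the negative part of $U_i$ has conditional mean at most $2/(cT)$. For $\eta'$ small and $T$ large we conclude that
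$$\mathbb E(U_i\mid\mathcal F_{n_i})\ge(3/2-\eta)T\quad\text{in a safe stage.}\tag{30}$$

By Lemma 4 the $U_i$ have uniformly bounded twelfth moments. By Burkholder's inequality, all partial sums of $U_i-\mathbb E(U_i\mid\mathcal F_{n_i})$ are at most $m^{2/3}$ in absolute value, except with probability $O(m^{-2})$. Almost surely this bound holds for all large $m$, and we assume it from now on.

Let $b=1-\kappa+\gamma\kappa\le1$. By (24),
$$e_n-\gamma p_n=bt_n+O(m^{2/3})\qquad\text{for }n_0\le n\le0.$$
In particular $\Phi_0\ge bt_{n_0}-O(m^{2/3})$. Consider the lower bound that (29) gives for the increments of $\Phi_i-bt_{n_i}$. Its conditional mean is at least $3-1-1=1$ in a short stage. By (30), it is at least $(3/2-\eta-1/4-1)T>0$ in a safe long stage. Induction on $i$ now shows that, for large $m$,
$$\Phi_i-bt_{n_i}\ge m'-O(m^{2/3})\qquad\text{for all }i\ge m',$$
and that every long stage is safe.

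Summing (29) and using (24) and (30), we obtain
$$\Phi_{m+m'}+\gamma X^{(m)}\ge-(1-\kappa)mt_N+(3/2-\eta)mT-o(m)\ge X^{(m)}-\eta mT-o(m).$$
Since $t_N\ge T/2$, we have $\eta mT\le2\eta_1X^{(m)}+o(m)$. So there is $y\in[p_0,X^{(m)}]$ with
$$h_0(y)+\gamma(X^{(m)}-y)\ge(1-2\eta_1)X^{(m)}-o(m).$$
The upper bound already proved gives $h_0(y)\le y+\eta_1X^{(m)}+o(m)$. Hence
$$\gamma(X^{(m)}-y)\le(1-\gamma)(X^{(m)}-y)\le3\eta_1X^{(m)}+o(m).$$
It follows that $h_0(X^{(m)})\ge h_0(y)\ge(1-5\eta_1)X^{(m)}-o(m)$. As $X^{(m+1)}/X^{(m)}\to1$, this proves (25). ∎

## 8. Final remarks

Theorem 1 applies to cars of length $l>0$. The positions $\pi_n(t)-nl$ describe a system in which a car stops when it touches the stopped car ahead. This system has density $\lambda/(1+\lambda l)$ and the same speeds.

The proof of Theorem 2 also gives joint convergence, at finitely many times and passage time levels, of the height function of symmetric Bernoulli–exponential first passage percolation. The existence of a limit as a process in time was raised in [15, Remark 1.5].

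Several questions remain open. Theorem 1 locates all limit points of the average speed, but we have not proved that the limit exists for fixed $\lambda$ and $\nu$. The Tracy–Widom law is obtained only after the limit $\varepsilon\to0$. We also expect that, for small $\Delta$ and after a long time, the large jams are approximately a Poisson process of intensity $\sigma\nu/\Delta$, with independent exponential sizes of mean $\sigma^2/\Delta$. The product of these two quantities is the delay per unit length found in (4).
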